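# Proving the Rationality Postulates of Deductive ASPIC$^\ominus$ Through Sets of Defeasible Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deductive ASPIC$^\ominus$ is a structured argumentation formalism with undercuts, gen-rebuttals and total weakest-link preferences, over a logic with classical negation and conjunction. Cramer and Friese showed that its preferred semantics satisfies closure, direct consistency, indirect consistency, non-interference and crash-resistance. We give a short, self-contained proof of this theorem under the same assumptions. We show that preferred extensions correspond to the maximal sets of defeasible rules that satisfy three elementary conditions, and that these conditions can be checked separately on syntactically disjoint systems. The characterization also shows that the preferred extensions, as originally defined, do not depend on the preference order. We therefore extend the proof to a variant in which preferences do matter. In this variant, non-interference holds for unions that preserve the orders of their components.

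## 1. Introduction

Structured argumentation builds arguments from strict and defeasible rules and evaluates them with semantics in the tradition of Dung [1]. Such formalisms are commonly judged by five rationality postulates. *Closure*, *direct consistency* and *indirect consistency* [2] concern the conclusions of a single extension. *Non-interference* and *crash-resistance* [3] concern the effect of adding information over an unrelated vocabulary.

Cramer and Friese [4] introduced Deductive ASPIC$^\ominus$ and showed that its preferred semantics satisfies all five. Their logic has classical negation and conjunction and contingent atoms, and satisfiable sets without common atoms are jointly satisfiable. The strict rules consist of all finite entailments and a satisfiable set of axioms, and the defeasible rules are totally preordered.

Almost all of the work in [4] goes into non-interference. The proof transfers labelings between two systems and their union. It uses reduced versions of arguments, four kinds of attack across the systems and three constructions of labelings, each with its own admissibility proof. Together with crash-resistance, this takes more than twenty-five propositions and lemmas.

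We prove the same theorem by translating labelings into sets of defeasible rules, once and within a single system. Four postulates then follow in a few lines, and non-interference reduces to a statement about maximal elements in a product of two partial orders. We use no result of [4], and we assume neither that the systems are finite nor that the logic is compact.

Section 2 discusses related work and Section 3 explains the idea. Section 4 recalls the formalism. Sections 5 and 6 contain the proof. Section 7, which the main theorem does not need, treats a variant of the semantics. Sections 8 and 9 give open questions and conclude.

## 2. Related Work

Deductive ASPIC$^\ominus$ draws on the gen-rebuttals of Heyninck and Straßer [5] and the Joint Support Bipolar Argumentation Frameworks (JSBAFs) of Cramer and Bhadra [6]. The only proof of its five postulates that we know is the one in [4]. We reuse, and prove again, four of its elementary ideas: accepted arguments are closed under supports; the conclusions of an argument follow from its axiomatic and defeasible steps; a gen-rebuttal can target all of these steps at once; and satisfiable premises over foreign atoms can be dropped from an entailment. As in [4], existence comes from Zorn's Lemma.

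Evaluating sets of defeasible elements instead of arguments is the basic idea of assumption-based argumentation [7], and is related to Reiter's generating defaults [8]. Lehtonen, Wallner and Järvisalo [9,10] rephrased semantics of ASPIC+ in this way for computational purposes. Heyninck and Straßer [11] related a fragment of ASPIC+ without undercuts to maximal consistent sets and established non-interference for it. Our characterization is of the same kind, but concerns the labelings of JSBAFs.

Borg and Straßer [12] derived non-interference, in a setting without preferences or supports, from conditions which say that derivations and attacks split along disjoint vocabularies. Our Corollary 1 plays the role of these conditions. Wu and Podlaszewski [13] obtained non-interference by removing inconsistent arguments, and we similarly set inconsistent rule sets aside in our proof. For splitting in assumption-based argumentation, see Buraglio, Dvořák and Woltran [14].

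The new step is Lemma 1, which makes these ideas applicable to Deductive ASPIC$^\ominus$.

## 3. Conceptual Motivation

An argument in the union of two systems can alternate between their rules and can have intermediate conclusions that mix their vocabularies. This makes it hard to take apart. A set of defeasible rules, in contrast, splits into two parts by intersection.

Rule sets suffice because strict rules are always available. Finitely many accepted arguments can be merged into one accepted argument, and any inconsistency with an argument can be expressed by a conclusion of the shape required for a gen-rebuttal. Only two relations between rule sets then matter: whether their conclusions are jointly inconsistent, and whether one undercuts the other. The first relation is symmetric, so defense is needed only against the second.

## 4. Deductive ASPIC$^\ominus$ and JSBAFs

The definitions in this section are those of [4].

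### 4.1. Syntax

Let $\mathcal F$ be a set of formulas built from atoms and closed under $\neg$ and $\wedge$. Let $Atoms(\phi)$ be the non-empty set of atoms occurring in $\phi$. (Remark 1 covers formulas without atoms.) Satisfiability and entailment refer to a set of interpretations that treat $\neg$ and $\wedge$ classically. Two assumptions are made:

- **(L1)** The union of two satisfiable sets of formulas with no common atom is satisfiable.
- **(L2)** For every atom $p$, both $p$ and $\neg p$ are satisfiable.

We write $\phi=-\psi$ if one of the two formulas is the negation of the other.

**Definition 1.** An *argumentation system* $AS=(R_s,R_d,n,\le)$ consists of:

- the *strict rules* $R_s$, namely $\to\phi$ for each $\phi$ in a satisfiable set $AX$ of axioms, and $\phi_1,\dots,\phi_m\to\phi$ whenever $\{\phi_1,\dots,\phi_m\}$ entails $\phi$ $(m\ge0)$;
- a set $R_d$ of *defeasible rules* $\phi_1,\dots,\phi_m\Rightarrow\phi$ $(m\ge 0)$;
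- a partial *naming function* $n$ from $R_d$ to $\mathcal F$;
- a total preorder $\le$ on $R_d$.

We call the $\phi_i$ the *antecedents* of a rule and $\phi$ its *head*. Arguments are defined inductively. If the conclusions of arguments $a_1,\dots,a_m$ are the antecedents of a rule with head $\phi$, then applying this *top rule* to them gives an argument $a$ with conclusion $a^C=\phi$. The finite sets $Sub(a)$ and $DR(a)$ consist of the sub-arguments of $a$, including $a$, and of the defeasible rules used in $a$. The argument is *strict* if $DR(a)=\emptyset$ and *defeasible* otherwise. For a set $E$ of arguments, $E^C$ is the set of their conclusions.

We put $a\preceq b$ if both arguments are strict, or if some $r\in DR(a)$ satisfies $r\le s$ for all $s\in DR(b)$. This is a total preorder, and $DR(b)\subseteq DR(a)$ implies $a\preceq b$.

An argument $a$ *undercuts* $b$ if $a^C=-n(r)$ for some $r\in DR(b)$. It *gen-rebuts* $b$ if $b$ is defeasible and $a^C=\neg\bigwedge\Gamma$ for some $\Gamma\subseteq Sub(b)^C$.

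**Definition 2.** The *JSBAF* of $AS$ consists of its arguments, the preorder $\preceq$ and two relations:

- $a$ *attacks* $b$ if $a$ undercuts $b$, or if $a$ gen-rebuts $b$ and $b\preceq a$;
- $(S,b)$ is a *support* if the top rule of $b$ is strict and $S$ is the set of arguments to which it is applied.

### 4.2. Semantics

A *labeling* $L$ gives each argument one of the labels IN, OUT and UNDEC. The set of IN arguments is $in(L)$. A *support chain from $a$* is a sequence of supports $(S_0,b_0),\dots,(S_k,b_k)$ with $a\in S_0$ and $b_{i-1}\in S_i$ for $0<i\le k$. Its *side arguments* are the members of $S_0\setminus\{a\}$ and of the sets $S_i\setminus\{b_{i-1}\}$.

**Definition 3.** Let $L$ be a labeling.

An argument $a$ is *legally IN* if all its attackers are OUT, and each support $(S,c)$ with $a\in S$ and $a\preceq b$ for all $b\in S\setminus\{a\}$ satisfies one of the following:

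- (a) $c$ is IN;
- (b) $c$ is UNDEC and some member of $S\setminus\{a\}$ is not IN;
- (c) $c$ is OUT and $S\setminus\{a\}$ has an OUT member or two distinct UNDEC members.

An argument $a$ is *legally OUT* if it has an IN attacker, or if there is a support chain from $a$ such that:

- (i) all side arguments are IN;
- (ii) all $b_i$ are OUT;
- (iii) $b_k$ has an IN attacker;
- (iv) $a\preceq d$ for all $d\in S_0\setminus\{a\}$.

In [4, Definition 2], condition (iv) is printed with $S$ in place of $S_0$. The paragraph of [4] that introduces the condition specifies $S_0$. Section 7 treats the stronger reading in which (iv) ranges over all side arguments.

**Definition 4.** A labeling is *admissible* if all strict arguments are IN, all IN arguments are legally IN, and the OUT arguments are exactly the legally OUT ones. The *preferred extensions* are the inclusion-maximal sets of the form $in(L)$ with $L$ admissible. We write $pr(AS)$ for the set of preferred extensions and put $\mathcal C_{pr}(AS)=\{E^C\mid E\in pr(AS)\}$.

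## 5. Sets of Defeasible Rules

Throughout this section we fix one system. The letters $D,X,Y$ denote subsets of $R_d$.

### 5.1. Tenable sets

Let $Th(\Gamma)$ be the set of formulas entailed by some finite subset of $\Gamma$. We call $\Gamma$ *consistent* if all its finite subsets are satisfiable. Put
$$\mathcal A(X)=\{a\mid DR(a)\subseteq X\},\qquad Cn(X)=\mathcal A(X)^C .$$
By the definition of arguments, $Cn(X)$ is the least set that contains $AX$ and is closed under $Th$ and under the rules in $X$.

A rule $r\in X$ is *applicable in $X$* if its antecedents lie in $Cn(X)$. The *base* $B(X)$ consists of $AX$ and the heads of the rules applicable in $X$. We call $X$ *founded* if all its rules are applicable in $X$, and *consistent* if $Cn(X)$ is consistent.

**Proposition 1.** *$Cn(X)=Th(B(X))$. Every set $DR(a)$ is founded, and so is every union of founded sets.*

*Proof.* We have $B(X)\subseteq Cn(X)$ and hence $Th(B(X))\subseteq Cn(X)$. A rule of $X$ with antecedents in $Th(B(X))$ is therefore applicable, and its head lies in $B(X)$. So $Th(B(X))$ is closed under $X$, which gives equality. The antecedents of a rule in $DR(a)$ are conclusions of sub-arguments of $a$, and these sub-arguments lie in $\mathcal A(DR(a))$. The last claim holds because $Cn$ is monotone. ∎

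**Definition 5.** We say that

- $X$ *undercuts* $Y$ if $\phi=-n(r)$ for some $\phi\in Cn(X)$ and $r\in Y$;
- $X$ *clashes with* $Y$ if $Cn(X)\cup Cn(Y)$, or equivalently $B(X)\cup B(Y)$, is inconsistent;
- $X$ *excludes* $Y$ if $X$ undercuts $Y$ or clashes with $Y$.

A set $D$ is *tenable* if

- **(T1)** $D$ is founded,
- **(T2)** $D$ does not exclude itself, and
- **(T3)** $D$ excludes every $X$ that undercuts $D$.

All three relations persist when either set is enlarged, which we use without mention. Clashing is symmetric, and an inconsistent set clashes with every set. In particular, tenable sets are consistent.

**Proposition 2.** *Let $a,b,c$ be arguments.*

1. *If $c$ undercuts $b$, then $DR(c)$ undercuts $DR(b)$. If $c$ gen-rebuts $b$, then $DR(c)$ clashes with $DR(b)$.*
2. *If $D$ is founded and clashes with $DR(b)$, and $DR(b)\subseteq D\cup DR(a)$, then $D$ clashes with $DR(a)$.*
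3. *If $X$ clashes with $DR(a)$, then some argument in $\mathcal A(X)$ has the conclusion $\neg\bigwedge Sub(a)^C$.*

*Proof.* Item 1 follows from $c^C\in Cn(DR(c))$ and $Sub(b)^C\subseteq Cn(DR(b))$. In item 2, $D$ and $DR(a)$ are founded, so $B(DR(b))\subseteq B(D)\cup B(DR(a))$. In item 3 we have $B(DR(a))\subseteq AX\cup Sub(a)^C$ and $AX\subseteq Cn(X)$. Hence $Cn(X)\cup Sub(a)^C$ is inconsistent, and $\neg\bigwedge Sub(a)^C\in Th(Cn(X))=Cn(X)$. ∎

### 5.2. Existence of maximal tenable sets

**Proposition 3.** *The empty set is tenable, and every tenable set is contained in a maximal one.*

*Proof.* The empty set is tenable because $B(\emptyset)=AX$ is satisfiable and nothing undercuts $\emptyset$. Let $D$ be the union of a non-empty chain of tenable sets. It is founded. A violation of (T2) involves only finitely many arguments and rules, so it would occur in a member of the chain. A set that undercuts $D$ undercuts some member and is excluded by it. So $D$ is tenable, and Zorn's Lemma applies. ∎

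### 5.3. Tenable sets and preferred extensions

We first turn a tenable set into an admissible labeling, and then go in the other direction.

**Proposition 4.** *If $D$ is tenable, then $\mathcal A(D)=in(L)$ for some admissible labeling $L$.*

*Proof.* Label $a$ IN if $DR(a)\subseteq D$, OUT if $D$ excludes $DR(a)$, and UNDEC otherwise. By (T2), no argument gets two labels. Strict arguments are IN. We note two facts.

(α) *If $c$ attacks $b$ and one of them is IN, then the other is OUT.* By Proposition 2(1), $DR(c)$ excludes $DR(b)$. If $c$ is IN, then $D$ excludes $DR(b)$. If $b$ is IN, then $DR(c)$ clashes with $D$ or undercuts it, so $D$ excludes $DR(c)$ by symmetry or by (T3).

(β) *If $(S,b)$ is a support, $b$ is OUT, $a\in S$ and all members of $S\setminus\{a\}$ are IN, then $a$ is OUT.* Here $DR(b)\subseteq D\cup DR(a)$. If $D$ clashes with $DR(b)$, apply Proposition 2(2). If $D$ undercuts $DR(b)$, then the undercut rule is not in $D$ by (T2), so it is in $DR(a)$.

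*IN implies legally IN.* Let $a$ be IN. Its attackers are OUT by (α). Let $(S,c)$ be a support with $a\in S$ and $c$ not IN. Then $N=S\setminus in(L)$ is non-empty and does not contain $a$. If $c$ is UNDEC, this gives (b). If $c$ is OUT, then (c) holds by (β) when $|N|=1$, and trivially when $|N|\ge2$.

*Legally OUT implies OUT.* Apply (α) to the attack, or (β) to the first support of the chain.

*OUT implies legally OUT.* Let $a$ be OUT. Then $a$ is not IN, so it is defeasible. If $D$ undercuts $DR(a)$, then $a$ has an IN attacker. Otherwise, Proposition 2(3) gives an IN argument $c$ with $c^C=\neg\bigwedge Sub(a)^C$. Using strict rules, form the arguments
$$b_0:\ a\to a^C\qquad\text{and}\qquad b_1:\ b_0,c\to a^C .$$
Both use all rules of $DR(a)$, so both are OUT. The argument $c$ gen-rebuts $b_1$, and $b_1\preceq c$ because $DR(c)\subseteq DR(b_1)$. So the chain $(\{a\},b_0),(\{b_0,c\},b_1)$ satisfies (i)–(iii), and (iv) is vacuous. ∎

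**Proposition 5.** *Let $L$ be admissible, $E=in(L)$ and $D=\bigcup_{e\in E}DR(e)$.*

1. *If $X$ clashes with $D$, then $X$ clashes with $DR(e)$ for some $e\in E$.*
2. *$D$ is tenable.*

*Proof.* By Proposition 1, $D$ is founded. No member of $E$ attacks a member of $E$, since attackers of IN arguments are OUT. Moreover, if $(S,c)$ is a support with $S\subseteq E$, then $c\in E$. Indeed, if $S=\emptyset$, then $c$ is strict. Otherwise a $\preceq$-least member of $S$ is legally IN, and only (a) can hold for it.

For item 1, the clash involves the heads of only finitely many rules of $D$. Choose finitely many members of $E$ that together use these rules, and apply to them a strict rule with a tautological head. The resulting argument $e$ lies in $E$, and $X$ clashes with $DR(e)$.

For item 2, suppose first that $D$ is inconsistent. Then $\emptyset$ clashes with $D$, and hence with $DR(e)$ for some $e\in E$. As $AX$ is satisfiable, $e$ is defeasible. By Proposition 2(3), a strict argument gen-rebuts $e$ and thus attacks it. This is impossible, since strict arguments lie in $E$. So $D$ is consistent.

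Now let $X$ undercut $D$. Then some $x\in\mathcal A(X)$ attacks a member of $E$, so $x$ is OUT and hence legally OUT. Thus some $c\in E$ attacks an argument $b$ that is either $x$ or the end of a support chain from $x$ with side arguments in $E$. In both cases, $DR(b)\subseteq D\cup DR(x)$.

- If $c$ gen-rebuts $b$, then $D$ clashes with $X$ by Proposition 2(1) and 2(2).
- If $c$ undercuts $b$, then the undercut rule is not in $D$, as otherwise $c$ would attack a member of $E$. So $D$ undercuts $X\setminus D$.

This proves (T3). For $X=D$ both outcomes are impossible, so $D$ does not undercut itself. Together with consistency, this gives (T2). ∎

**Lemma 1.** *$pr(AS)=\{\mathcal A(D)\mid D\text{ is a maximal tenable set}\}$. Hence $\mathcal C_{pr}(AS)$ consists of the sets $Cn(D)$ with $D$ maximal tenable.*

*Proof.* By Proposition 4, each $\mathcal A(D)$ with $D$ tenable has the form $in(L)$ with $L$ admissible. By Proposition 5, each such $in(L)$ is contained in some $\mathcal A(D)$ with $D$ tenable. So the two families have the same maximal members. Finally, each rule of a founded set $D$ is the top rule of an argument in $\mathcal A(D)$, so $\mathcal A(D)\subseteq\mathcal A(D')$ iff $D\subseteq D'$. ∎

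## 6. Rationality Postulates

Let $Atoms(AS)$ be the set of atoms in the axioms, defeasible rules and rule names of $AS$. Systems $AS_1$ and $AS_2$ are *syntactically disjoint* if they have no such atom in common. A *union* $AS_+$ of syntactically disjoint systems is obtained by uniting their axioms, defeasible rules and naming functions, and choosing any total preorder $\le_+$ that contains $\le_1$ and $\le_2$. Its set of axioms is satisfiable by (L1). Let $\mathcal F_i$ be the set of formulas whose atoms all lie in $Atoms(AS_i)$.

**Definition 6** ([2,3], as formulated in [4])**.** Preferred semantics satisfies

- *closure* if each $T\in\mathcal C_{pr}(AS)$ is closed under $R_s$, for every $AS$;
- *direct consistency* if no such $T$ contains formulas $\phi,\psi$ with $\phi=-\psi$;
- *indirect consistency* if it satisfies both of the above;
- *non-interference* if, for all syntactically disjoint $AS_1,AS_2$, every union $AS_+$ and $i\in\{1,2\}$,
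$$\{T\cap\mathcal F_i\mid T\in\mathcal C_{pr}(AS_+)\}=\{T\cap\mathcal F_i\mid T\in\mathcal C_{pr}(AS_i)\};$$
- *crash-resistance* if no system is contaminating. Here $AS_1$ is *contaminating* if some atom lies outside $Atoms(AS_1)$ and $\mathcal C_{pr}(AS_1)=\mathcal C_{pr}(AS_+)$ for every syntactically disjoint $AS_2$, where $AS_+$ is a union of the two.

**Theorem 1** (Cramer and Friese [4])**.** *Under (L1) and (L2), preferred semantics of Deductive ASPIC$^\ominus$ satisfies all five postulates.*

### 6.1. Closure, Consistency and Crash-Resistance

By Lemma 1, each member of $\mathcal C_{pr}(AS)$ has the form $Cn(D)$ with $D$ tenable. Such a set is closed under $R_s$ and consistent. This gives the first three postulates.

Suppose that $AS_1$ is contaminating, and let $p$ be an atom outside $Atoms(AS_1)$. By Proposition 3 and Lemma 1, there is some $T\in\mathcal C_{pr}(AS_1)$. By (L2), we may take for $AS_2$ the system with the single axiom $p$ and no defeasible rules. Then $T\in\mathcal C_{pr}(AS_+)$, so $p\in T$ by closure. The same reasoning with the axiom $\neg p$ gives $\neg p\in T$. This contradicts direct consistency.

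### 6.2. Non-Interference

Fix syntactically disjoint systems $AS_1,AS_2$ and a union $AS_+$. Their sets of defeasible rules $R_1,R_2$ are disjoint. For $X\subseteq R_1\cup R_2$ put $X_i=X\cap R_i$. Statements about $X$ refer to $AS_+$, and statements about its *components* $X_i$ refer to $AS_i$. We index $Cn$ and $B$ accordingly. Note that $B_i(X_i)\subseteq\mathcal F_i$.

For $\Gamma_1\subseteq\mathcal F_1$ and $\Gamma_2\subseteq\mathcal F_2$ we have:

- **(S1)** $\Gamma_1\cup\Gamma_2$ is consistent iff $\Gamma_1$ and $\Gamma_2$ are.
- **(S2)** If both are consistent, then $Th(\Gamma_1\cup\Gamma_2)\cap\mathcal F_i=Th(\Gamma_i)\cap\mathcal F_i$.

Here (S1) is (L1) applied to finite subsets. For (S2), take $\phi\in\mathcal F_i\setminus Th(\Gamma_i)$ and apply (S1) with $\Gamma_i\cup\{\neg\phi\}$ in place of $\Gamma_i$.

**Proposition 6.** *$X$ is consistent iff $X_1$ and $X_2$ are. In that case, a rule of $X_i$ is applicable in $X$ iff it is applicable in $X_i$, and*
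$$Cn_+(X)\cap\mathcal F_i=Cn_i(X_i)\cap\mathcal F_i. \tag{1}$$

*Proof.* Put $T=Th(B_1(X_1)\cup B_2(X_2))$. Arguments of $AS_i$ are arguments of $AS_+$, so $Cn_i(X_i)\subseteq Cn_+(X)$. This proves "only if" and shows that $T\subseteq Cn_+(X)$.

Let $X_1$ and $X_2$ be consistent. Then $T$ is consistent by (S1), and $T\cap\mathcal F_i=Cn_i(X_i)\cap\mathcal F_i$ by (S2) and Proposition 1. So a rule of $X_i$ has all its antecedents in $T$ iff it is applicable in $X_i$, and then its head lies in $T$. Thus $T$ contains the axioms and is closed under $Th$ and under $X$. Hence $T=Cn_+(X)$, and all claims follow. ∎

**Corollary 1.** *Let $X$ and $Y$ be consistent.*

1. *$X$ is founded iff $X_1$ and $X_2$ are.*
2. *$X$ undercuts $Y$ iff $X_i$ undercuts $Y_i$ for some $i$.*
3. *$X$ clashes with $Y$ iff $X_i$ clashes with $Y_i$ for some $i$.*

*Proof.* Item 1 is immediate. Item 2 follows from (1), since $\phi=-n(r)$ with $r\in R_i$ implies $\phi\in\mathcal F_i$. For item 3, Proposition 6 gives $B_+(X)=B_1(X_1)\cup B_2(X_2)$, and likewise for $Y$. Now apply (S1) to the sets $B_i(X_i)\cup B_i(Y_i)$. ∎

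**Lemma 2.** *$D$ is tenable iff $D_1$ and $D_2$ are.*

*Proof.* By Proposition 6, either side implies that $D$ is consistent, so we assume this. By Corollary 1, $D$ satisfies (T1) and (T2) iff both components do. Condition (T3) has to be checked only against consistent sets, because every set excludes an inconsistent one.

Let $D_1$ and $D_2$ be tenable, and let a consistent $X$ undercut $D$. Then some $X_i$ undercuts $D_i$. So $D_i$ excludes $X_i$, and $D$ excludes $X$.

Conversely, let $D$ be tenable, and let $Y\subseteq R_1$ be consistent and undercut $D_1$ in $AS_1$. In $AS_+$ the set $Y$ has components $Y$ and $\emptyset$, so it is consistent and undercuts $D$. Hence $D$ excludes $Y$. By (T2), $D_2$ does not exclude $\emptyset$, so $D_1$ excludes $Y$. The case of $D_2$ is symmetric. ∎

We can now finish the proof of Theorem 1. By Lemma 2, $D$ is a maximal tenable set of $AS_+$ iff each $D_i$ is a maximal tenable set of $AS_i$. Both systems have maximal tenable sets by Proposition 3. So $D\mapsto D_i$ maps the maximal tenable sets of $AS_+$ onto those of $AS_i$. Lemma 1 and equation (1) now give non-interference. ∎

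**Remark 1.** The presence of an atom in every formula was used only to obtain $R_1\cap R_2=\emptyset$. Theorem 1 also holds if constants such as $\top$ are admitted without being counted as atoms. By (L1), every rule in $K=R_1\cap R_2$ then has a tautological or unsatisfiable head. We claim that deleting such a set $K$ from a system preserves $\mathcal C_{pr}$. We can therefore delete it from all three systems, keep $\mathcal F_1$ and $\mathcal F_2$, and argue as above.

To prove the claim, note that $Cn(X\setminus K)=Cn(X)$ for consistent $X$. So the deletion does not affect the tenability of sets disjoint from $K$, and $D\setminus K$ is tenable whenever $D$ is. If $D$ and $D'\supseteq D\setminus K$ are tenable, then so is $D\cup D'$. Indeed, (T1) and (T3) pass to unions. For (T2), the rules of $D\cap K$ have tautological heads, so $Cn(D\cup D')=Cn(D')$; and if $D'$ undercut $D$, then $D$, and with it $D'$, would exclude $D'$. Thus $D\mapsto D\setminus K$ sends maximal tenable sets to maximal tenable sets of the smaller system with the same conclusions. The map is onto by Proposition 3.

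## 7. Preferences Along Support Chains

### 7.1. Motivation

Definition 5 does not mention $\le$, so Lemma 1 has the following consequence.

**Corollary 2.** *With Definition 3, $pr(AS)$ does not depend on the preference order.*

**Example 1.** Take an atom $p$, no axioms, no names, and the rules $r_1:\ \Rightarrow p$ and $r_2:\ \Rightarrow\neg p$, with $r_1$ strictly preferred. Both $\{r_1\}$ and $\{r_2\}$ are maximal tenable sets.

The cause can be seen in the proof of Proposition 4: a chain that starts with the step $a\to a^C$ satisfies (iv) vacuously. This is prevented if (iv) is replaced by

- (iv′) $a\preceq d$ for every side argument $d$ of the chain.

Our method covers this reading as well. Call a union *order-preserving* if $\le_+$ restricted to $R_i$ equals $\le_i$ for both $i$.

**Theorem 2.** *In the setting of Section 4 with (iv′) in place of (iv), preferred semantics satisfies closure, direct and indirect consistency, and crash-resistance. It satisfies non-interference for order-preserving unions.*

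### 7.2. Firm sets

One further condition on rule sets is needed. Put $D_{\ge r}=\{s\in D\mid r\le s\}$.

**Definition 7.** $D$ *overrules* $X$ if $D$ undercuts $X$, or if $D_{\ge r}$ clashes with $X$ for some $r\in X$. A tenable set is *firm* if it overrules every set that clashes with it.

Overruling persists when either set is enlarged. An inconsistent set is non-empty, so every set overrules it.

*Proof of Theorem 2.* We show that Propositions 3, 4 and 5 hold for the modified semantics with "firm" in place of "tenable", and that Lemma 2 does so for order-preserving unions. Lemma 1 and the postulates then follow as before.

*Proposition 3.* Only inconsistent sets clash with $\emptyset$, so $\emptyset$ is firm. A set that clashes with the union of a non-empty chain clashes with some member. So unions of non-empty chains of firm sets are firm.

*Proposition 4.* Only the last step changes. Let $a$ be OUT, and suppose that $D$ does not undercut $DR(a)$. By firmness, $D_{\ge r}$ clashes with $DR(a)$ for some $r\in DR(a)$. By Proposition 2(3), some $c\in\mathcal A(D_{\ge r})$ gen-rebuts $a$. The rule $r$ witnesses $a\preceq c$, so $c$ is an IN attacker of $a$.

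*Proposition 5.* The proof did not use (iv), so it remains to show that $D$ is firm. Let $X$ clash with $D$. By Propositions 5(1) and 2(3), there are $e\in E$ and $x\in\mathcal A(X)$ with $x^C=\neg\bigwedge Sub(e)^C$. Then $DR(e)$ clashes with $DR(x)$, and $x$ is defeasible because $D$ is consistent. Let $r$ be a $\le$-least rule of $DR(x)$. For any argument $y$, we have $x\preceq y$ iff $r\le s$ for all $s\in DR(y)$.

If $x\preceq e$, then $DR(e)\subseteq D_{\ge r}$, so $D$ overrules $X$. Otherwise $e$ is defeasible and $e\preceq x$. Then $x$ attacks $e$ and is legally OUT. So some $c\in E$ attacks an argument $b$ that is either $x$ or the end of a support chain from $x$ whose side arguments $d$ lie in $E$ and satisfy $x\preceq d$. In both cases $x\preceq b$.

If $c$ undercuts $b$, then $D$ undercuts $X$, as in Proposition 5. Otherwise $c$ gen-rebuts $b$ and $x\preceq b\preceq c$. Let $Z$ be the set of defeasible rules used in $c$ and in the side arguments, if any. Then $Z$ is a founded subset of $D_{\ge r}$, it clashes with $DR(b)$, and $DR(b)\subseteq Z\cup DR(x)$. By Proposition 2(2), $Z$ clashes with $DR(x)$. So $D$ overrules $X$.

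*Lemma 2.* Let $D$ be tenable. Its subsets are consistent, so Corollary 1 applies to them. For $r\in R_i$, order preservation gives $(D_{\ge r})_i=(D_i)_{\ge r}$.

Let both $D_i$ be firm, and let a consistent $X$ clash with $D$. Then some $X_i$ clashes with $D_i$. So $D_i$ overrules $X_i$, and $D$ overrules $X$.

Conversely, let $D$ be firm, and let a consistent $Y\subseteq R_1$ clash with $D_1$. Then $D$ overrules $Y$. No subset of $D_2$ excludes $Y_2=\emptyset$, so the witnessing undercut or clash occurs in the first component. Hence $D_1$ overrules $Y$. The case of $D_2$ is symmetric. ∎

The restriction in Theorem 2 cannot be dropped. In Example 1, the only maximal firm set is $\{r_1\}$. An unrestricted union with the system that has no axioms and no defeasible rules may rank $r_1$ and $r_2$ equally. Then $\{r_2\}$ is a maximal firm set too, and non-interference fails.

## 8. Future Work

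Cramer and Friese also define a grounded semantics for JSBAFs and leave its non-interference open. It would be useful to know whether that semantics has a similar description by rule sets. Another question concerns last-link preferences, for which the strength of an argument is no longer determined by its set of defeasible rules.

## 9. Conclusion

The preferred extensions of Deductive ASPIC$^\ominus$ are the sets of arguments generated by maximal tenable sets of defeasible rules. Tenability can be checked separately on syntactically disjoint systems. These two facts give the five rationality postulates under the assumptions of [4]. With one further condition on rule sets, the proof also covers the variant that compares strengths along whole support chains, where non-interference holds for order-preserving unions.
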